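# On the Sharpness of the Ritz Value Estimate for the Minimal Residual Method

Claude

*Autonomous unpublished manuscript*

**1.** Let $A$ be a symmetric matrix, or a self-adjoint operator, with spectrum in $[\alpha,\beta]$, where $0<\alpha<\beta$. Put $\kappa=\beta/\alpha$. Let $\|f\|=1$ and let $V$ be the spectral measure of $A$ at $f$. After $n-1$ steps in exact arithmetic, the minimal residual method for $Ax=f$ leaves a residual of norm
$$R_n=\min\{\|p(A)f\|:\ \deg p\le n-1,\ p(0)=1\}.$$
Let $H_n$ be the span of $f,Af,\dots,A^{n-1}f$, assumed to have dimension $n$. Let $B=B_n$ be the compression of $A$ to $H_n$, and let $\mu_1<\dots<\mu_n$ be its eigenvalues, the Ritz values. Kaniel [7, Theorem 4.2, with $k=n-1$] proved that
$$R_n\le K_n=\Big(\sum_{j=1}^n|\ell_j|\Big)^{-1},\qquad \ell_j=\prod_{i\ne j}\frac{\mu_i}{\mu_i-\mu_j}.\tag{1.1}$$

For a single $n\ge2$ and prescribed Ritz values, the ratio
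$$E_n=R_n/K_n$$
can be any number in $(0,1]$. In a computation, however, $A$ and $f$ are fixed and $n$ varies. We ask how $E_n$ behaves then: *do the current Ritz values determine the residual, up to a constant factor, throughout the iteration?*

Section 2 expresses $E_n$ as the overlap of two spectral measures of $B$. Section 3 gives an explicit lower bound for $E_n$, valid for matrices and operators alike. Sections 4 and 5, where $V$ has infinite support, contain the main results:

* If $V$ has no atoms, then $\inf E_n>0$ if and only if $V$ has an absolutely continuous part. For singular continuous $V$ the sum of $E_n^2$ over any fixed number of consecutive steps is asymptotically at most $1$, and this constant is best possible (Theorem 5.2).
* Atoms have to be excluded: there is a pure point measure with $\inf E_n>0$ (Theorem 5.3).
* For every $V$, the contribution of the absolutely continuous part to a limit point of $E_n$ is given by an exact formula (Theorem 4.1). When the essential spectrum is an interval on which $V$ has positive density almost everywhere, $E_n$ converges to an explicit integral (Theorem 4.2).
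* $E_n\to1$ only if $E_n=1$ for all $n$. This happens exactly when the spectral measure of $A^{-1}$ at $f$ is a scaled Marchenko–Pastur law (Theorem 4.3).

Earlier sharpness results are of a different kind. Greenbaum [6] and Liesen and Tichý [9] express the worst residual at one step by the sum in (1.1), formed from suitable eigenvalues of $A$; there $f$ changes with the step. Li [8] treats particular examples for the Chebyshev bound. Beckermann and Kuijlaars [1] bound the $n$th root of the error in terms of the eigenvalue distribution.

Sums equivalent to $E_n$ up to simple factors also occur in Lagrange interpolation. Lower bounds for them go back to Nevai [11] in the Szegő class and to Shi [13] for general measures. In Section 3 we therefore claim only the explicit inequality for the residual, and not the principle that an absolutely continuous part gives a lower bound. As far as we know, the converse, its failure for atoms, the general limit formula and the characterization of exactness are new.

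Note that $E_n$ is a continuous function of finitely many moments of $V$. Sections 4 and 5 thus also describe sequences of matrices whose spectral measures converge to $V$, provided the order tends to infinity before $n$ does.

**2. Two Spectral Measures of $B$.** We write $|S|$ for Lebesgue measure and $V'$ for the density of the absolutely continuous part of $V$. Convergence of measures is weak convergence.

Let $p_i$ be the orthonormal polynomials of $V$ and put $e_i=p_{i-1}(A)f$. In this basis $A$ acts as a Jacobi matrix $J$:
$$Ae_i=a_{i-1}e_{i-1}+b_ie_i+a_ie_{i+1},\qquad a_i>0.$$
The matrix $B_n$ is the leading $n\times n$ section of $J$. Let $\psi_j$ be its real orthonormal eigenvectors, and put
$$s_j=(\psi_j,e_1),\qquad t_j=(\psi_j,e_n)=s_j\,p_{n-1}(\mu_j),\qquad w_j=\frac{t_j^2\mu_j^{-2}}{\sum_i t_i^2\mu_i^{-2}}.$$
Since $\sum t_j^2=1$, we have
$$\kappa^{-1}|t_j|\le \sqrt{w_j}\le\kappa|t_j|.\tag{2.1}$$
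Define
$$V_n=\sum s_j^2\,\delta_{\mu_j},\qquad W_n=\sum w_j\,\delta_{\mu_j},\qquad \nu_n=\sum|s_j|\sqrt{w_j}\,\delta_{\mu_j},$$
and also $T_n=\sum t_j^2\,\delta_{\mu_j}$. The measure $V_n$ is the Gauss rule of $V$. It has the moments of $V$ up to order $2n-1$, so $V_n\to V$.

PROPOSITION 2.1. *We have $E_n=\nu_n(\mathbb R)$. In particular $E_n=1$ if and only if $V_n=W_n$, and $\sum|s_j^2-w_j|\le2(2-2E_n)^{1/2}$.*

*Proof.* Put $P(z)=\prod(1-z/\mu_j)$. Partial fractions and Cramer's rule give
$$\frac1{P(z)}=\sum\frac{\ell_j\mu_j}{\mu_j-z},\qquad F_n(z):=((B-z)^{-1}e_1,e_n)=\sum\frac{s_jt_j}{\mu_j-z}=\frac{c}{P(z)},\tag{2.2}$$
with $c\neq0$. Hence $s_jt_j=c\,\ell_j\mu_j$.

If $\deg p\le n-1$, then $p(A)f=p(B)f$. So $\|p(A)f\|^2=\sum s_j^2p(\mu_j)^2$, while $p(0)=\sum\ell_jp(\mu_j)$ by Lagrange's formula. Minimizing over the values $p(\mu_j)$, we get
$$R_n^{-2}=\sum\ell_j^2/s_j^2=c^{-2}\sum t_j^2\mu_j^{-2}.$$
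Also $K_n^{-1}=|c|^{-1}\sum|s_jt_j|/\mu_j$. This proves the first assertion. The others follow from $\sum(|s_j|-\sqrt{w_j})^2=2-2E_n$. ∎

*Remark.* The minimizer has $s_jp(\mu_j)$ proportional to $t_j/\mu_j$. So $V_n$ and $W_n$ are the spectral measures of $B$ at the initial residual and at the normalized current residual, and $E_n$ is their Hellinger affinity. The formula for $R_n^{-2}$ is known [9]. It shows that $E_n=1$ when $s_j^2$ is proportional to $|\ell_j|$.

PROPOSITION 2.2. *If $W_n\to W$ and $\nu_n\to\nu$ along some sequence $n\to\infty$, then $\nu(S)^2\le V(S)W(S)$ for every Borel set $S$. Hence $\nu\ll V$, $\nu\ll W$, and $\nu'\le(V'W')^{1/2}$ almost everywhere.*

*Proof.* For continuous $\sigma\ge0$ we have $(\int\sigma\,d\nu_n)^2\le\int\sigma\,dV_n\int\sigma\,dW_n$. This passes to the limit, then to compact sets, and then by regularity to Borel sets. Differentiation gives the last assertion. ∎

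**3. An Estimate from Below.** We need a weak type inequality of the kind due to Boole and Loomis [10], with the constant $\pi$. The proof uses the subharmonic method familiar from sharp inequalities for conjugate functions (cf. [4]), and we claim no novelty for it.

LEMMA 3.1. *Let $F(z)=\sum c_j/(x_j-z)$ be a finite sum with real $c_j$ and $x_j$. Then for $t>0$,*
$$t\,|\{x\in\mathbb R:|F(x)|\ge t\}|\le\pi\sum|c_j|.$$

*Proof.* Take $t=1$ and call the set $S$; it is a finite union of bounded intervals. The function $u(\zeta)=|\operatorname{Re}\sqrt{1-\zeta^2}|$ is continuous. It vanishes for real $\zeta$ with $|\zeta|\ge1$, and is positive and harmonic elsewhere. So it is subharmonic. Moreover
$$2u^2=|1-\zeta^2|+1-\operatorname{Re}\zeta^2\le2+2(\operatorname{Im}\zeta)^2,$$
so that $u\le1+|\operatorname{Im}\zeta|$.

In the upper half-plane let $\omega$ be the harmonic measure of $S$, and put
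$$h(z)=u(F(z))-1-\sum|c_j|\operatorname{Im}\frac1{x_j-z}+\omega(z).$$
Then $h$ is subharmonic and $h\le1$. Its boundary values are $\le0$ except at finitely many points. By the extended maximum principle, $h\le0$. Since $u(F(iy))=1+O(y^{-2})$, we have $y\,h(iy)\to|S|/\pi-\sum|c_j|$ as $y\to\infty$. ∎

Let $\tau_n(L)$ be the infimum of $1-V(S)$ over all unions $S$ of at most $n$ intervals of total length at most $L$.

THEOREM 3.1. *For every $L>0$,*
$$E_n\ge\frac{2}{\pi\sqrt\kappa}\cdot\frac{L}{\beta-\alpha}\;\tau_n(L)^{1/2}.\tag{3.1}$$
*In particular, $\inf E_n>0$ whenever $V$ is not singular.*

*Proof.* Let $\epsilon=LK_n/(\pi\beta)$. The set $\{|P|\le\epsilon\}$ consists of at most $n$ intervals. By (2.2) and Lemma 3.1, its length is at most $\pi\epsilon\sum|\ell_j|\mu_j\le L$. Therefore
$$\|P(A)f\|\ge\epsilon\,\tau_n(L)^{1/2}.\tag{3.2}$$

Write $P(x)=1-xq(x)$. Then $q(A)f=q(B)f=B^{-1}f$. The minimal residual is $r=f-Ag$ with $g\in H_{n-1}$, so that $Ag=Bg$. With $y=B^{-1}r$ we obtain
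$$P(A)f=f-AB^{-1}f=By-Ay.$$
From $(A-\alpha)(\beta-A)\ge0$ it follows, as in the Kantorovich inequality, that
$$\|Ay\|^2\le(\alpha+\beta)\|By\|\,\|y\|-\alpha\beta\|y\|^2\le\frac{(\alpha+\beta)^2}{4\alpha\beta}\|By\|^2.$$
Since $By=r$ is the orthogonal projection of $Ay$ on $H_n$,
$$\|P(A)f\|^2=\|Ay\|^2-\|By\|^2\le\frac{(\beta-\alpha)^2}{4\alpha\beta}R_n^2.$$
Together with (3.2) this gives (3.1).

If $V$ is not singular, choose $L$ so small that no set of measure at most $L$ carries more than half of the absolutely continuous mass. Then $\tau_n(L)$ has a positive lower bound independent of $n$. ∎

*Example.* Let $A$ have $N$ equally spaced eigenvalues from $\alpha$ to $\beta$, with spacing $d$, and let $V$ give each the mass $1/N$. Any $n$ intervals of total length $L$ contain at most $n+L/d$ eigenvalues. Taking $L=\frac23(N-n)d$, we find
$$0.24\,\kappa^{-1/2}(1-n/N)^{3/2}\,K_n\le R_n\le K_n.$$
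So for $n\le N/2$ the estimate (1.1) is correct within a factor depending on $\kappa$ alone. This includes steps with $n$ proportional to $N$, where the convergence is superlinear [1].

**4. The Absolutely Continuous Part.** From now on $V$ has infinite support. The Hellinger affinity is not continuous under weak convergence, which is why Proposition 2.2 gives only an inequality. For our particular measures, nothing is lost on the absolutely continuous part.

THEOREM 4.1. *If $W_n\to W$ and $\nu_n\to\nu$ along some sequence $n\to\infty$, then*
$$\nu'=(V'W')^{1/2}\quad\text{almost everywhere.}$$
*If in addition $V$ or $W$ is absolutely continuous, then $E_n\to\int(V'W')^{1/2}dx$ along that sequence.*

The use of hyperbolic distance in the proof is an idea of Breimesser and Pearson [2]; see also [12].

*Proof.* The second assertion follows from the first and Proposition 2.2.

Put $Q_n=\sum|s_jt_j|\delta_{\mu_j}$. With $c_n^2=\int x^2dW_n$ we have $W_n=c_n^2x^{-2}T_n$ and $\nu_n=c_nx^{-1}Q_n$. So $T_n$ and $Q_n$ have limits $T$ and $Q$ along our sequence. By Proposition 2.2 it suffices to prove
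$$Q'\ge(V'T')^{1/2}\quad\text{almost everywhere.}\tag{4.1}$$
We shall show that $|F_n|$ is large on most of a short interval, and then apply Lemma 3.1.

The signed measures $\sum s_jt_j\delta_{\mu_j}$ have variation at most $1$ and annihilate polynomials of degree $\le n-2$. Hence they tend to $0$, and $F_n\to0$ in the upper half-plane.

Let $m(z)=\int(x-z)^{-1}dV$, and let $m_n,g_n,g$ be the same transforms of $V_n,T_n,T$. Let $J_n^+$ be $J$ with its first $n$ rows and columns removed. The function
$$h_n(z)=-\big[a_n^2\,((J_n^+-z)^{-1}e_{n+1},e_{n+1})\big]^{-1}$$
maps the upper half-plane into itself. The compression of $(J-z)^{-1}$ to $H_n$ is $(B-z+h_n^{-1}e_ne_n^T)^{-1}$. Its $(1,1)$ entry gives $m=m_n-F_n^2/(h_n+g_n)$, that is,
$$-h_n(z)=\Lambda_{n,z}(-m(z)),\qquad\text{where}\quad \Lambda_{n,z}(\zeta)=g_n(z)-\frac{F_n(z)^2}{m_n(z)+\zeta}.\tag{4.2}$$
For real $x$ other than a Ritz value, $\Lambda_{n,x}$ is a real Möbius automorphism of the upper half-plane. It therefore preserves $d(\zeta,\eta)=|\zeta-\eta|/|\zeta-\bar\eta|$.

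Almost every $x_0$ with $V'(x_0)T'(x_0)>0$ has the following properties. The measure $Q$ is differentiable at $x_0$. The boundary functions $m$ and $g$ are approximately continuous at $x_0$, and their imaginary parts there are $\pi V'(x_0)$ and $\pi T'(x_0)$. Fix such a point and put
$$\zeta=-\overline{m(x_0)},\qquad\eta=g(x_0),\qquad G_n(z)=\Lambda_{n,z}(\zeta).$$
Then $G_n(z)$ is the $(n,n)$ entry of $(B-z+\zeta^{-1}e_1e_1^T)^{-1}$, so $G_n$ maps the upper half-plane into itself. There $G_n\to g$, because $F_n\to0$. On the real axis
$$\operatorname{Im}G_n=\frac{F_n^2\operatorname{Im}\zeta}{|m_n+\zeta|^2}\le\frac{F_n^2}{\operatorname{Im}\zeta}.\tag{4.3}$$

Let $0<\epsilon<1$. For every sufficiently short closed interval $I$ centered at $x_0$, the set
$$S=\{x\in I:\ d(-\overline{m(x)},\zeta)\le\epsilon,\ d(g(x),\eta)\le\epsilon\}$$
has $|S|\ge(1-\epsilon)|I|$. Conjugating (4.2), we see that $d(-\overline{h_n},G_n)\le\epsilon$ almost everywhere on $S$.

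Put $\chi(w)=(w-\eta)/(w-\bar\eta)$ and
$$\phi_n=\chi(G_n),\qquad\phi=\chi(g),\qquad\theta_n=\overline{\chi(-\overline{h_n})}=\frac{h_n+\bar\eta}{h_n+\eta}.$$
All three functions are analytic and bounded by $1$ in the upper half-plane. On $S$ we have $|\phi|\le\epsilon$ and $|\phi_n-\overline{\theta_n}|\le2\epsilon$. Hence, on $S$,
$$|\phi_n|^2\le\operatorname{Re}(\phi_n\theta_n)+2\epsilon\le\operatorname{Re}\big[(\phi_n-\phi)\theta_n\big]+3\epsilon.$$
The functions $(\phi_n-\phi)\theta_n$ are analytic, uniformly bounded, and tend to $0$ in the half-plane. Since Poisson kernels span a dense subspace of $L^1$, their boundary values tend to $0$ weak\*. Thus
$$\limsup\int_S|\phi_n|^2dx\le3\epsilon|I|.$$

Given $0<\lambda<1$, choose $\rho>0$, independent of $\epsilon$ and $I$, so that $|\chi(w)|\le\rho$ implies $\operatorname{Im}w\ge\lambda^2\operatorname{Im}\eta$. Put $t=\lambda\pi(V'(x_0)T'(x_0))^{1/2}$. By (4.3), $|F_n|\ge t$ wherever $|\phi_n|\le\rho$. Therefore
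$$\liminf|\{x\in I:|F_n(x)|\ge t\}|\ge(1-\epsilon-3\epsilon\rho^{-2})|I|.\tag{4.4}$$

Let $\sigma$ be continuous, with $0\le\sigma\le1$ and $\sigma=1$ near $I$. The functions $y\mapsto(1-\sigma(y))/(y-x)$, $x\in I$, form a compact subset of $C[\alpha,\beta]$. Hence
$$F_n(x)-\sum\frac{\sigma(\mu_j)s_jt_j}{\mu_j-x}\to0\quad\text{uniformly on }I.$$
Apply Lemma 3.1 to the last sum, use (4.4), and let $\sigma$ decrease to the indicator of $I$. This yields
$$t\,(1-\epsilon-3\epsilon\rho^{-2})|I|\le\pi Q(I).$$
Divide by $|I|$ and let, in this order, $|I|\to0$, $\epsilon\to0$, $\lambda\to1$. We obtain (4.1). ∎

For $0<\alpha_0<\beta_0$ let $M=M_{\alpha_0,\beta_0}$ be the probability measure on $[\alpha_0,\beta_0]$ with density
$$M'(x)=\frac{2\sqrt{\alpha_0\beta_0}}{\pi(\sqrt{\beta_0}-\sqrt{\alpha_0})^2}\cdot\frac{\sqrt{(\beta_0-x)(x-\alpha_0)}}{x^2}.$$
Its image under $x\mapsto1/x$ is a scaled Marchenko–Pastur law.

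THEOREM 4.2. *Suppose the accumulation points of the support of $V$ form an interval $[\alpha_0,\beta_0]$ of positive length, on which $V'>0$ almost everywhere. Then*
$$\lim_{n\to\infty}E_n=\int_{\alpha_0}^{\beta_0}(V'M')^{1/2}dx.$$

*Proof.* Under these hypotheses the Denisov–Rakhmanov theorem ([5]; [12, Corollary 1.7]) states that $a_n\to(\beta_0-\alpha_0)/4$ and $b_n\to(\alpha_0+\beta_0)/2$. Each moment $(B_n^ie_n,e_n)$ of $T_n$ involves a bounded number of the last coefficients. So $T_n$ tends to the spectral measure of the constant Jacobi matrix, which is the semicircle law on $[\alpha_0,\beta_0]$. Hence $W_n\to M$, and Theorem 4.1 applies to every convergent subsequence of $\nu_n$. ∎

THEOREM 4.3. *For $V$ of infinite support the following are equivalent:*

(a) $E_n\to1$;

(b) $E_n=1$ *for every* $n$;

(c) $V=M_{\alpha_0,\beta_0}$ *for some* $\alpha_0<\beta_0$.

*Proof.* Assume (a). By Proposition 2.1, $W_n\to V$. So the whole sequence $T_n$ tends to the probability measure $T$ proportional to $x^2V$. The mean and variance of $T_n$ are $b_n$ and $a_{n-1}^2$. Therefore $b_n\to b$ and $a_n\to a$, where $a>0$ because $T$ is not a point mass. The identity $g_n=(b_n-z-a_{n-1}^2g_{n-1})^{-1}$ gives $g=(b-z-a^2g)^{-1}$ in the limit. Thus $T$ is the semicircle law on $[b-2a,b+2a]$, which is (c).

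Assume (c). Write $x=c|1-qe^{i\theta}|^2$ for $0\le\theta\le\pi$, where $0<q<1$, $c(1-q)^2=\alpha_0$ and $c(1+q)^2=\beta_0$. Then $dV$ is proportional to $|1-qe^{i\theta}|^{-4}\sin^2\theta\,d\theta$. Following Bernstein and Szegő [15, §2.6], put
$$D_l=e^{i(l+1)\theta}(1-qe^{-i\theta})^2.$$
The quotient $\operatorname{Im}D_l/\sin\theta$ is a polynomial in $x$ of degree $l$. It is a multiple of $p_l$, because
$$|1-qe^{i\theta}|^{-4}\operatorname{Im}D_l=\operatorname{Im}\big[e^{i(l+1)\theta}(1-qe^{i\theta})^{-2}\big]$$
is a sine series with frequencies at least $l+1$.

At a zero $\mu_j$ of $p_n$ the number $D_n$ is real, so $D_n=\pm\mu_j/c$. Then $\operatorname{Im}D_{n-1}/\sin\theta=\mp\mu_j/c$. Hence $|t_j|/\mu_j$ is proportional to $|s_j|$, that is, $W_n=V_n$. This proves (b), and (b) implies (a). ∎

*Example.* Let $A$ be the semi-infinite Jacobi matrix with constant coefficients and spectrum $[\alpha,\beta]$, and let $f=e_1$. Then $V$ is the semicircle law, and Theorem 4.2 gives
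$$\lim E_n=\frac{\int x^{-1}dV}{(\int x^{-2}dV)^{1/2}}=\frac{2\kappa^{1/4}}{1+\kappa^{1/2}}.$$
For $\kappa=100$ this is about $0.57$. The example also shows that some dependence on $\kappa$ in (3.1) is necessary.

**5. The Singular Part.** Proposition 2.2 allows a set $X$ to contribute as much as $V(X)^{1/2}$ to $E_n$ at every step. On the singular continuous part, neighboring steps have to share this amount.

THEOREM 5.1. *Let $X$ be a Borel set with $|X|=0$ that contains no atom of $V$. Fix $k$, and suppose that $\nu_{N+l}\to\nu^{(l)}$ for $l=0,\dots,k$ along some sequence $N\to\infty$. Then*
$$\sum_{l=0}^k\nu^{(l)}(X)^2\le V(X).\tag{5.1}$$

*Proof.* Pass to a subsequence along which $W_{N+l}$, $a_{N+l}$ and $b_{N+l}$ converge for $0\le l\le k$. Let $J[i,i']$ denote the principal submatrix of $J$ with indices $i,\dots,i'$. Let $Z$ be the finite set of all eigenvalues of the limits of $J[N+l,N+l']$, $1\le l\le l'\le k$. Since $\nu^{(l)}\ll V$ and $X$ contains no atom, we may remove $Z$ from $X$. By regularity we may then take $X$ compact.

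Let $U$ be the open $\eta$-neighborhood of $X$, with $\eta<\frac12\operatorname{dist}(X,Z)$. It is a finite union of intervals. Below, $N$ is large and $c$ denotes constants independent of $N$ and $\eta$.

We first compare two steps $n=N+l<n'=N+l'$. Primes will refer to $B_{n'}$. Solving the eigenvalue equation from the last row upwards gives
$$a_r\cdots a_{n'-1}(\psi_i',e_r)=t_i'\det(\mu_i'-J[r+1,n']),\qquad N\le r\le n',$$
where empty products and determinants equal $1$. For $\mu_i'\in U$ the determinants are bounded away from zero. Hence, for these $i$,
$$|t_i'|\le c\,a_n|(\psi_i',e_n)|,\qquad|t_i'|\le c\,|(\psi_i',e_{n+1})|.\tag{5.2}$$
If $a_{N+l}\to0$, the first inequality and (2.1) give $\nu_{n'}(U)\le\kappa c\,a_n\to0$. Then $\nu^{(l')}(X)=0$ for all $l'>l$. After decreasing $k$, we may therefore assume that $a_{N+l}$ has a positive limit for every $l<k$.

From $B_{n'}\psi_j=\mu_j\psi_j+a_nt_je_{n+1}$ we get
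$$(\mu_i'-\mu_j)(\psi_j,\psi_i')=a_nt_j(\psi_i',e_{n+1}).$$
Combine this with the second inequality in (5.2) and with $\sum_i(\psi_j,\psi_i')^2=1$. For every interval $D\subset U$ containing $\mu_j$, we obtain
$$t_j^2\sum_{\mu_i'\in D}t_i'^{\,2}\le c^2|D|^2.\tag{5.3}$$

Next we transfer the weights of the different steps to one interval. Divide $(0,1)$ into consecutive open intervals $I_1,\dots,I_n$ of lengths $s_1^2,\dots,s_n^2$. Fix $\delta>0$ and call $j$ *active* if $\mu_j\in U$ and $|t_j|\ge\delta|s_j|$. Let $\Omega_n$ be the union of the active $I_j$. Using Schwarz's inequality for the active indices and (2.1) for the others, we get
$$\nu_n(U)\le|\Omega_n|^{1/2}+\kappa\delta.\tag{5.4}$$
The function equal to $\mu_j$ on $I_j$ is the quantile function of $V_n$. It converges almost everywhere to that of $V$. Therefore
$$\limsup_N\Big|\bigcup_{l=0}^k\Omega_{N+l}\Big|\le V(\overline U).\tag{5.5}$$

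It remains to show that $\Omega_n$ and $\Omega_{n'}$ are nearly disjoint. The Chebyshev–Markov–Stieltjes inequalities [15, §3.41] state that a positive measure $\tilde V$ with the same moments as $V_n$ up to order $2n-2$ satisfies
$$\sum_{i<j}s_i^2\le\tilde V(-\infty,\mu_j)\le\tilde V(-\infty,\mu_j]\le\sum_{i\le j}s_i^2.$$
Take $\tilde V=V_{n'}$. For $1<j<n$ it follows that $I_i'$ can meet $I_j$ only if $\mu_i'\in D_j=[\mu_{j-1},\mu_{j+1}]$.

Let $j$ be active, and suppose that $\mu_j$ is neither the first nor the last Ritz value in its component of $U$. Then $D_j\subset U$. Let $Y_j$ be the sum of $s_i'^{\,2}$ over the active $i$ with $\mu_i'\in D_j$. By (5.3),
$$|I_j\cap\Omega_{n'}|\le\min(s_j^2,Y_j)\le(s_j^2Y_j)^{1/2}\le c\,\delta^{-2}|D_j|.$$
The lengths of these $D_j$ add up to at most $2|U|$.

At most two active indices remain for each component of $U$. Their number is bounded and $V_n\to V$. So the upper limit of their total weight is at most $V_{pp}(\overline U)$, where $V_{pp}$ is the atomic part of $V$. Thus
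$$\limsup_N|\Omega_n\cap\Omega_{n'}|\le2c\,\delta^{-2}|U|+V_{pp}(\overline U).\tag{5.6}$$

The sum of the measures of finitely many sets is at most the measure of their union plus the measures of their pairwise intersections. Also $\nu^{(l)}(X)\le\liminf\nu_{N+l}(U)$. So (5.4)–(5.6) give
$$\sum_{l=0}^k\big(\nu^{(l)}(X)-\kappa\delta\big)_+^2\le V(\overline U)+k^2\big(2c\,\delta^{-2}|U|+V_{pp}(\overline U)\big).$$
As $\eta\to0$ the right side tends to $V(X)$. Letting $\delta\to0$ proves (5.1). ∎

THEOREM 5.2. *Let $V$ have no atoms. Then $\inf E_n>0$ if and only if $V$ is not singular. If $V$ is singular, then for every $k$*
$$\limsup_{N\to\infty}\sum_{n=N}^{N+k}E_n^2\le1,\tag{5.7}$$
*and consequently $N^{-1}\sum_{n\le N}E_n^2\to0$. There are singular continuous measures with $\limsup E_n=1$, so the constant in (5.7) cannot be lowered.*

*Proof.* If $V$ is singular, let $X$ be a set of Lebesgue measure zero that carries $V$. By Proposition 2.2 it carries every limit of the $\nu_n$. So (5.7) follows from Theorem 5.1 by compactness. Cutting the steps into blocks of length $k+1$ shows that the upper limit of the means is at most $1/(k+1)$, for every $k$. With Theorem 3.1 this proves the equivalence.

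For the last assertion we use a category argument in the manner of Simon [14], in the compact space of probability measures on $[\alpha,\beta]$. Let $O_N$ be the set of measures for which, for some $n\ge N$, $E_n$ is defined and exceeds $1-1/N$. This set is open.

To see that it is dense, take $\sum_{i=1}^dm_i\delta_{x_i}$ with $d\ge N$, $m_i>0$ and distinct interior points $x_i$. Replace each $x_i$ by the two nodes $x_i\pm\epsilon c_i$, where
$$c_i^{-1}=m_ix_i\prod_{l\ne i}(x_i-x_l)^2.$$
Give these $2d$ nodes weights proportional to the numbers $|\ell_j|$ formed from them. The resulting measure has $E_{2d}=1$, by the Remark in Section 2. As $\epsilon\to0$, each node of the $i$th pair has $|\ell_j|\sim m_i(2\epsilon)^{-1}\prod_lx_l^2$. So the measure tends to the given one.

The measures with all atoms smaller than $1/N$ also form an open dense set. So do the measures that give mass greater than $1-1/N$ to some open set of length less than $1/N$. By Baire's theorem some measure lies in all these sets, for all $N$. It is singular continuous and has $\limsup E_n=1$. ∎

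*Remark.* Absolutely continuous spectrum can also be detected by the conductances of finite sections [3]. In its absence those quantities tend to zero along the whole sequence. Theorem 5.2 and the next result show that $E_n$ behaves differently.

THEOREM 5.3. *There is a pure point measure $V$, with infinite compact support in $(0,\infty)$, such that $\inf E_n>0$.*

*Proof.* We construct a Jacobi matrix with three eigenvalues that take turns in keeping $E_n$ large. Let $\lambda_n\in\{0,1,2\}$ be the residue of $n$ modulo $3$. Define a Jacobi matrix $J^+$ by
$$a_n=\frac1{n+1},\qquad b_1=1,\qquad b_n=\lambda_n+\frac{a_{n-1}^2}{b_{n-1}-\lambda_n}\quad(n\ge2).$$
By induction $|b_n-\lambda_n|\le2a_{n-1}^2\le\frac12$ for $n\geq 2$.

Fix $\lambda\in\{0,1,2\}$ and let $n$ run through the indices with $\lambda_n=\lambda$. Consider solutions of
$$a_{i-1}y_{i-1}+b_iy_i+a_iy_{i+1}=\lambda y_i,\qquad i\ge2.$$
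Since $(b_{n+2}-\lambda)(b_{n+3}-\lambda)=a_{n+2}^2$, the condition $y_{n+1}=0$ implies $y_{n+4}=0$. So there is a solution $v\ne0$ with $v_{n+1}=0$ for all these $n$. It satisfies
$$|v_{n+2}|\ge|v_n|,\qquad|v_{n+3}|\ge\tfrac12(n+3)|v_{n+2}|.$$
Thus $|v_n|$ grows faster than exponentially, and $v_n^{-2}\sum_{i\le n}v_i^2\to1$.

Let $y$ be a solution with Wronskian $a_i(v_iy_{i+1}-v_{i+1}y_i)=1$. Then $y_{n+1}=1/(a_nv_n)$. Two steps of the recurrence, applied to $y-(y_n/v_n)v$, give
$$\frac{y_{n+3}}{v_{n+3}}-\frac{y_n}{v_n}=O\Big(\frac{n^3}{|v_nv_{n+3}|}\Big).$$
So $y_n/v_n$ has a limit $\gamma$. Put $u=y-\gamma v$. Then $u_{n+1}=1/(a_nv_n)\neq0$, and $u_n=O(\sum i^3/|v_{i+3}|)$, the sum being over $i\ge n$ with $\lambda_i=\lambda$. The recurrence bounds $u_{n+2}$ by $O(n)(|u_n|+|u_{n+1}|)$. Hence $u\in\ell^2$, and $(J^+-\lambda)u=\xi e_1$ for some $\xi$.

We now make all three values of $\lambda$ eigenvalues. Place a finite Jacobi matrix $C$ before $J^+$, coupling its last basis vector $e$ to $e_1$ by an entry $a_0>0$. Call the result $J$, and its first basis vector $f$. The function $\Gamma(z)=a_0^2((C-z)^{-1}e,e)$ can be any nonempty finite sum $\sum c_i/(x_i-z)$ with $c_i>0$ and real $x_i$. If $u_1\ne0$, then $u$ extends to an eigenvector of $J$ when $\Gamma(\lambda)=\xi/u_1$. If $u_1=0$, it does so when $\lambda$ is a pole of $\Gamma$.

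First insert the required poles. The values at the remaining $\lambda$ can then be prescribed freely by adding terms with $x_i\notin\{0,1,2\}$. Indeed, the attainable increments form a convex cone. Letting $x_i$ approach each $\lambda$ from either side shows that the closure of this cone contains all coordinate vectors and their negatives. So the cone is the whole space.

Let $B$ be the section of $J$ that ends at $e_n$, and let $\lambda=\lambda_n$. The vector $u$ satisfies every row of $(B-\lambda)u=0$ except the last, which fails because $u_{n+1}\neq0$. Hence $G=(B-\lambda)^{-1}$ exists, and $Ge_n$ is proportional to the section of $u$. Likewise $Gf$ is proportional to the section of $v$, continued to the left by the recurrence.

For the corner entry $F=(Gf,e_n)$, Schwarz's inequality gives
$$F^2\le\sum|s_jt_j|\cdot\sum\frac{|s_jt_j|}{(\mu_j-\lambda)^2}\le\sum|s_jt_j|\cdot\|Gf\|\,\|Ge_n\|.$$
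Here $|F|/\|Ge_n\|\ge|(u,f)|/\|u\|>0$, and $|F|/\|Gf\|\to1$ by the growth of $v$. Only three vectors $u$ occur, so $\sum|s_jt_j|$ is bounded below over all sections.

Finally let $A$ be $J$ plus a sufficiently large multiple of the identity. This does not change $s_j$ or $t_j$, so $\inf E_n>0$ by (2.1) and Proposition 2.1. The operator $A$ is a compact perturbation of a diagonal matrix with three distinct entries. Its spectrum is therefore countable, and $V$ is pure point. ∎

---

1. B. BECKERMANN & A. B. J. KUIJLAARS, "Superlinear convergence of conjugate gradients," *SIAM J. Numer. Anal.*, v. 39, 2001, pp. 300–329.

2. S. V. BREIMESSER & D. B. PEARSON, "Asymptotic value distribution for solutions of the Schrödinger equation," *Math. Phys. Anal. Geom.*, v. 3, 2000, pp. 385–403.

3. L. BRUNEAU, V. JAKŠIĆ, Y. LAST & C.-A. PILLET, "Conductance and absolutely continuous spectrum of 1D samples," *Comm. Math. Phys.*, v. 344, 2016, pp. 959–981. See also their survey, arXiv:1602.01893.

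4. B. DAVIS, "On the weak type (1,1) inequality for conjugate functions," *Proc. Amer. Math. Soc.*, v. 44, 1974, pp. 307–311.

5. S. A. DENISOV, "On Rakhmanov's theorem for Jacobi matrices," *Proc. Amer. Math. Soc.*, v. 132, 2004, pp. 847–852.

6. A. GREENBAUM, "Comparison of splittings used with the conjugate gradient algorithm," *Numer. Math.*, v. 33, 1979, pp. 181–193.

7. S. KANIEL, "Estimates for some computational techniques in linear algebra," *Math. Comp.*, v. 20, 1966, pp. 369–378.

8. R.-C. LI, "On Meinardus' examples for the conjugate gradient method," *Math. Comp.*, v. 77, 2008, pp. 335–352.

9. J. LIESEN & P. TICHÝ, "The worst-case GMRES for normal matrices," *BIT*, v. 44, 2004, pp. 79–98.

10. L. H. LOOMIS, "A note on the Hilbert transform," *Bull. Amer. Math. Soc.*, v. 52, 1946, pp. 1082–1086.

11. P. NEVAI, *Orthogonal Polynomials*, Mem. Amer. Math. Soc., No. 213, 1979.

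12. C. REMLING, "The absolutely continuous spectrum of Jacobi matrices," *Ann. of Math.*, v. 174, 2011, pp. 125–171.

13. Y. G. SHI, "Bounds and inequalities for general orthogonal polynomials on finite intervals," *J. Approx. Theory*, v. 73, 1993, pp. 303–333.

14. B. SIMON, "Operators with singular continuous spectrum: I. General operators," *Ann. of Math.*, v. 141, 1995, pp. 131–145.

15. G. SZEGŐ, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., Providence, R. I., 1975.
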